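# Statistical Inference for Continuous Action Bandits without Logging Densities or Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Normal inference on the value of a dosing rule from continuous action bandit data currently requires a logging density that is bounded below in every round and stabilizes across runs (Kim et al., 2026). We replace both requirements by a quota. Split the doses near the target into cells of width $\Delta$, and ask only that, at each context, the logging policies place total mass at least $E\Delta$ in each cell. The algorithm may be deterministic, may visit the cells in any order, and need never settle. For rewards of Hölder smoothness $1<\beta\le3$ in the dose, we construct an estimator with error of order
$$E^{-\beta/(2\beta+1)}+\Delta^{2\beta/(\beta+1)}$$
that is asymptotically normal after adding one auxiliary Gaussian draw. This rate is minimax among procedures based on the log. Without adaptivity the second term falls to $\Delta^\beta$, so adaptivity has a polynomial cost. We also obtain the minimax rate for greedy algorithms that exploit with a point dose, which can be as fast as $T^{-1/2}$. More generally, a sequential modulus of continuity determines the minimax error of every countable class of designs within a factor of ten.

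## 1 Introduction

This paper asks how little a continuous action contextual bandit must explore for its log to support normal inference on the value of a policy. There are two difficulties. Adaptive sampling makes the variance of an estimator random. In addition, the dose prescribed by the target policy may never be given, so its reward must be inferred from neighboring doses.

The first difficulty has been studied at length for finitely many actions. Hadad et al. (2021), Zhan et al. (2021) and Bibaut et al. (2021) restore normality by reweighting doubly robust scores, and Guo and Xu (2026) and Leiner et al. (2026) treat more general estimands. In linear models, Deshpande et al. (2018) and Khamaru et al. (2025) build weights online without using propensities. Shen et al. (2026) show that standard estimators suffice when the design is stable in the direction of the target.

The second difficulty has mostly been studied for independent data. Kennedy et al. (2017) and Kallus and Zhou (2018) smooth over the dose and divide by its density. When that density can vanish, Mou et al. (2023) extrapolate within a reproducing kernel Hilbert space, and Verdinelli and Wasserman (2026) estimate bounds. For fixed designs, Donoho (1994) characterizes the minimax error of a linear functional through a modulus of continuity, and Armstrong and Kolesár (2018) develop the corresponding bias-aware intervals.

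The closest work, and to our knowledge the only one that addresses both difficulties for this estimand, is Kim, Santacatterina, Zabih, Mukherjee and Díaz (2026). Their Theorem 2 proves asymptotic normality of a kernel-smoothed doubly robust estimator. It assumes that the logging density near the target lies between a floor $\varepsilon_t$ and a constant, that its inverse becomes nonrandom uniformly over contexts, and that an outcome regression is uniformly consistent. Away from the exploited doses, their best error rate is $E^{-2/5}$, where $E=\sum_t\varepsilon_t$. Deterministic algorithms and algorithms confined to a grid are excluded. Rounds that play the greedy dose exactly receive no weight in their correction term.

We remove all three assumptions. Our contributions are these:

1. We prove asymptotic normality for logging distributions with no density and no stability, and we fit no outcome model (Theorem 2).
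2. We determine the minimax rate under cell quotas. For twice differentiable rewards it is $E^{-2/5}+\Delta^{4/3}$, whereas nonadaptive designs allow $E^{-2/5}+\Delta^2$ (Theorems 1 and 3).
3. We determine the minimax rate under point-dose exploitation, and characterize the minimax error of every countable design class (Theorems 1 and 3).

Several ideas are borrowed. Weights that invert the design online come from Deshpande et al. (2018), and predictable weights that sum to one from Hadad et al. (2021). Our modulus combines Donoho's with the duality between online games and martingales (Abernethy et al., 2009). Topping up a martingale to a fixed variance is a classical proof device (Bolthausen, 1982). The variance estimator adapts the successive differences of von Neumann (1941). Priors that label many small blocks of contexts at random appear in Robins and Ritov (1997).

## 2 Methods

**Setup and Notation.** In round $t\le T$, a context $S_t\sim P_S$ is drawn independently of the history $\mathcal F_{t-1}$. A dose $A_t$ in a compact interval $\mathcal A$ is drawn from $\pi_t(\cdot\mid S_t)$, where $\pi_t$ is any $\mathcal F_{t-1}$-measurable Markov kernel. The reward satisfies $\mathbb E[R_t\mid\mathcal F_{t-1},S_t,A_t]=\mu(S_t,A_t)$. The *log* consists of the observations and the kernels $\pi_1,\dots,\pi_T$. We write $\mathbb E_S$ for integration over a fresh context with the log held fixed.

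**Objective.** For a fixed policy $d$, we seek inference on
$$V=\mathbb E[\mu(S,d(S))].$$
Choose the unit of dose so that every window $[d(s)-1,d(s)+1]$ lies in the interior of $\mathcal A$. Put $X_t=A_t-d(S_t)$ and $f_s(x)=\mu(s,d(s)+x)$. Let $\nu_t^s$ be the law of $A-d(s)$ under $\pi_t(\cdot\mid s)$, restricted to $[-1,1]$.

We call $\nu^s=(\nu_1^s,\dots,\nu_T^s)$ the *path* at context $s$. A *design class* $\mathcal D$ is a nonempty set of paths, that is, of $T$-tuples of subprobability measures on $[-1,1]$.

Two classes are central. Let $1\le E\le T/4$ and $0\le\delta\le1$. Split $[-1,1]$ into cells of width $\Delta$, with $1/\Delta$ an integer. Define
$$\mathcal D_{\rm cell}=\Big\{\nu:\ \sum_t\nu_t(I)\ge E\Delta\ \text{ for every cell }I\Big\},$$
$$\mathcal D_{\rm greedy}=\Big\{\nu:\ \nu_t(dx)\ge \tfrac ET\,dx\ \text{ and }\ \nu_t([-\delta,\delta])\ge\tfrac12\ \text{ for every }t\Big\}.$$
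For a deterministic algorithm, $\sum_t\nu_t^s(I)$ counts the rounds in which context $s$ *would* receive a dose in cell $I$. No context has to recur. A density floor with $\sum_t\varepsilon_t\ge E$ implies membership in $\mathcal D_{\rm cell}$ for every $\Delta$.

A *weight rule* is a sequence of measurable functions $w_t(x;\nu_1,\dots,\nu_t)$ that vanish for $|x|>1$. Writing $w_t^s(x)=w_t(x;\nu_1^s,\dots,\nu_t^s)$, our estimator is
$$\hat V=\sum_{t\le T}\Gamma_t,\qquad \Gamma_t=w_t^{S_t}(X_t)R_t .$$
Its analysis uses
$$m_t=\mathbb E[\Gamma_t\mid\mathcal F_{t-1}],\qquad \bar V=\sum_tm_t,\qquad \Sigma_T=\sum_t\operatorname{Var}(\Gamma_t\mid\mathcal F_{t-1}).$$

**Cell Weights.** The rule for $\mathcal D_{\rm cell}$ uses the $2k$ cells $I_j$ covering $[-h,h]$, where $h=k\Delta$. Their midpoints are $c_j$. Each cell has an outstanding fraction $q_j$ of its quota, initially 1, and a planned weight $u_j$. The initial plan is the minimum-norm solution of $\sum_ju_jc_j^i=\mathbf 1\{i=0\}$ for $i=0,1,2$.

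In round $t$, process those cells with $\nu_t(I_j)>0$ from left to right, as follows. Set $w_t=0$ elsewhere.

1. *Spend.* Let $\theta=\min\{q_j,\nu_t(I_j)/(E\Delta)\}$. Set $w_t=\theta u_j/\nu_t(I_j)$ on $I_j$, and reduce $q_j$ by $\theta$.
2. *Measure the error.* Let $e=\theta u_j(\bar x-c_j)$, where $\bar x$ is the mean of $\nu_t(\cdot\mid I_j)$.
3. *Revise, if $Q=\sum_iq_i\ge4$.* Let $i^*$ be the smallest median index for the masses $q_i$. Put $z_i=\operatorname{sgn}(i-i^*)$ for $i\ne i^*$, and choose $z_{i^*}\in[-1,1]$ so that $\sum_iq_iz_i=0$. With $D=\sum_iq_i|c_i-c_{i^*}|$, replace each $u_i$ by $u_i-ez_i/D$.

Step 3 cancels the first-order error of a misplaced dose by tilting the weights of doses still to come.

### 2.1 Theoretical Results

We first bound the weights and the resulting bias and variance. We then give the mean squared error, the normal limit and the lower bound. Throughout, $1<\beta\le3$ and $p=\lceil\beta\rceil-1$. Constants $c,C>0$ depend only on $\beta$ and the constant $L$ below.

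- **(REG1)** Boundedness: $|R_t|\le1$.
- **(REG2)** Smoothness: every $f_s$ lies in $\mathcal H$. This is the class of functions on $[-1,1]$ with $|f|\le1$, $|f^{(j)}|\le L$ for $1\le j\le p$, and $|f^{(p)}(x)-f^{(p)}(y)|\le L|x-y|^{\beta-p}$.
- **(ALG)** Design class: almost surely, $\nu^s\in\mathcal D$ for every $s$.

No regularity in the context is assumed. After rescaling, the assumptions of Kim et al. imply (REG1)–(REG2) with $\beta=3$.

A rule has *profile* $(b,\sigma,M,\kappa)$ on $\mathcal D$ if, for all $\nu\in\mathcal D$ and $f\in\mathcal H$,
$$\Big|\sum_t\int w_tf\,d\nu_t-f(0)\Big|\le b,\quad \sum_t\int w_t^2\,d\nu_t\le\sigma^2,\quad |w_t|\le M,\quad \sum_t\int|xw_t|\,d\nu_t\le\kappa .$$
The rates for our two classes are
$$r_{\rm cell}=E^{-\frac{\beta}{2\beta+1}}+\Delta^{\frac{2\beta}{\beta+1}},\qquad r_{\rm greedy}=T^{-1/2}+\min\{\delta,E^{-\frac1{2\beta+1}}\}\,E^{-\frac{\beta-1}{2\beta+1}}.$$

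**Lemma 1 (Weight Regularity).**

(a) There is an absolute constant $k_0$ such that, for $k\ge k_0$ and $h=k\Delta\le1$, the cell weights have the following profile on $\mathcal D_{\rm cell}$:
$$b=C\Big(h^\beta+\frac{\Delta^2}h\Big),\qquad \sigma^2=M=\frac C{Eh},\qquad \kappa=Ch .$$
The last three bounds hold for every path, in the class or not.

(b) On $\mathcal D_{\rm greedy}$, an explicit rule has $b+\sigma\le Cr_{\rm greedy}$ and $M/\sigma+M\kappa/\sigma^2\le CE^{-1/(2\beta+1)}$.

See Appendix A.1.

**Lemma 2 (Bias and Variance).** Under (REG1), (REG2) and (ALG), almost surely $|\bar V-V|\le b$ and $\Sigma_T\le\sigma^2$. Hence $\{\mathbb E(\hat V-V)^2\}^{1/2}\le b+\sigma$.

See Appendix A.2.

For a general class, let $\Pi$ be a finitely supported law of a pair $(\nu,G)\in\mathcal D\times\mathcal H$. Put $G_t=\mathbb E_\Pi[G\mid\nu_1,\dots,\nu_t]$. The *sequential modulus* is
$$\omega(\mathcal D)=\sup\{\mathbb E_\Pi G(0):J(\Pi)\le1\},\qquad J(\Pi)=\sum_t\mathbb E_\Pi\int G_t^2\,d\nu_t .$$
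For a single path this is Donoho's modulus, up to normalization. In general, the least favorable function is replaced by a martingale of functions, each of which need only be small where the current round samples.

**Theorem 1 (Mean Squared Error).** Assume (REG1), (REG2) and (ALG).

(a) For every countable $\mathcal D$, some weight rule has root mean squared error at most $2\omega(\mathcal D)$.

(b) Root mean squared errors $Cr_{\rm cell}$ and $Cr_{\rm greedy}$ are attained on $\mathcal D_{\rm cell}$ and $\mathcal D_{\rm greedy}$. The cell weights use $h\asymp\max\{E^{-1/(2\beta+1)},\Delta^{2/(\beta+1)}\}$.

(c) On $\mathcal D_{\rm cell}$, suppose the policies are nonrandom, or use one prespecified dose per cell at each context. Then error $C(E^{-\beta/(2\beta+1)}+\Delta^\beta)$ is attainable.

The proof is in Appendix A.3.

**Asymptotic Normality.** The sum $\sum_t\Gamma_t^2$ estimates $\Sigma_T+\sum_tm_t^2$. When the policies have atoms, the second term need not be negligible. We remove it by pairing each score with later observations. Let $B_0=0$ and
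$$a_t(s)=\int w_t^s\,d\nu_t^s,\qquad \lambda_t(s)=\frac1M\int|w_t^s|\,d\nu_t^s,\qquad B_t=(1-\lambda_t)B_{t-1}+\frac{\Gamma_ta_t}M .$$
The variance estimator is
$$\hat\Sigma_T=\sum_t\Big\{\Gamma_t^2-B_{t-1}(S_t)\,|w_t^{S_t}(X_t)|\,R_t\Big\}.$$

**Lemma 3 (Variance Consistency).** Under (REG1), (REG2) and (ALG),
$$\mathbb E|\hat\Sigma_T-\Sigma_T|\le3M\sigma+M^2+2LM\kappa .$$
See Appendix A.4.

Now let $T\to\infty$, allowing the class and the rule to depend on $T$. We use two conditions on the rule alone.

- **(EST1)** Weight control: $M/\sigma\to0$.
- **(EST2)** Localization: $M\kappa/\sigma^2\to0$.

Let $Z$ be an independent standard normal variable, and set
$$\tilde V=\hat V+(\sigma^2-\hat\Sigma_T)_+^{1/2}Z .$$

**Theorem 2 (Asymptotic Normality).** Assume (EST1)–(EST2). Along every sequence of algorithms and environments satisfying (REG1), (REG2) and (ALG), the following hold.

(a) We have $|\bar V-V|\le b$ and
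$$\frac{\tilde V-\bar V}{\sigma}\rightsquigarrow\mathcal N(0,1).$$
If $b=o(\sigma)$, then $\bar V$ may be replaced by $V$.

(b) With $z_q$ the standard normal quantile, both intervals
$$\tilde V\pm(b+z_{1-\gamma/2}\,\sigma)\qquad\text{and}\qquad \hat V\pm(b+z_{1-\gamma/4}\,\sigma)$$
cover $V$ with limiting probability at least $1-\gamma$. The second uses no auxiliary noise.

(c) Suppose $\Sigma_T/\sigma^2-c_T\to_p0$ for constants $c_T$ bounded away from zero. Then $(\hat V-\bar V)/\hat\Sigma_T^{1/2}\rightsquigarrow\mathcal N(0,1)$.

For the rules of Theorem 1(b), (EST1)–(EST2) hold on $\mathcal D_{\rm cell}$ whenever $E\to\infty$ and $\Delta\to0$, and on $\mathcal D_{\rm greedy}$ whenever $E\to\infty$. The intervals then have length $O(r_{\rm cell})$ and $O(r_{\rm greedy})$.

The proof is in Appendix A.5.

**Remark (Choosing the class afterwards).** Membership in $\mathcal D_{\rm cell}$ can be read from the log, and only the bias bound depends on it. By Freedman (1975), a martingale with increments bounded by $2M$ and predictable variation at most $\sigma^2$ exceeds $\sigma\sqrt{2x}+4Mx/3$ in absolute value with probability at most $2e^{-x}$.

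Fix a list of pairs $(E_j,\Delta_j)$ and put $x_j=\log\{2j(j+1)/\gamma\}$. For every algorithm, with probability at least $1-\gamma$,
$$|\hat V_j-V|\le b_j+\sigma_j\sqrt{2x_j}+4M_jx_j/3$$
for all $j$ whose quotas the log meets. The best such $j$ may therefore be selected after the experiment.

We now show that these rates cannot be improved. In the next theorem, a procedure may use the whole log, $P_S$, $\mathcal D$ and auxiliary randomness. It does not know what the algorithm would have done after other histories. Suprema range over all algorithms and reward laws satisfying (REG1), (REG2) and (ALG).

**Theorem 3 (Lower Bound).** Let $P_S$ be atomless.

(a) For every $\mathcal D$, every estimator $\check V$ has
$$\sup\{\mathbb E(\check V-V)^2\}^{1/2}\ge\omega(\mathcal D)/5 .$$
Every interval with coverage at least $0.9$ throughout the model has worst-case expected length at least $\omega(\mathcal D)/5$.

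(b) We have $\omega(\mathcal D_{\rm cell})\ge c\,r_{\rm cell}$ and $\omega(\mathcal D_{\rm greedy})\ge c\,r_{\rm greedy}$.

The proof is in Appendix A.6.

### 2.2 Interpretation and Guidelines for Experimental Design

The table compares root mean squared errors for $\beta=2$.

| Design | Kim et al. (2026) | This paper |
|---|---|---|
| Density floor, stable | $E^{-2/5}$ | $E^{-2/5}$ |
| Density floor, unstable | no normal limit proved | $E^{-2/5}$ |
| Cell quotas, prespecified doses | not covered | $E^{-2/5}+\Delta^2$ |
| Cell quotas, adaptive doses and order | not covered | $E^{-2/5}+\Delta^{4/3}$ |
| Point dose within $\delta\le E^{-1/5}$ of the target | $E^{-2/5}$ | $T^{-1/2}+\delta E^{-1/5}$ |

**The cost of adaptivity.** The last cell visited carries weight about $\Delta/h$. Its dose can move by $\Delta$, and no later observation is available to compensate. This leaves a bias of $\Delta^2/h$, which balances $h^\beta$ at $\Delta^{2\beta/(\beta+1)}$. Lemma 1 shows that all earlier misplacements can be corrected, and Theorem 3 shows that no procedure avoids a loss of this order.

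The full rate is therefore available on $\mathcal D_{\rm cell}$ exactly when
$$\Delta\lesssim E^{-(\beta+1)/(4\beta+2)}.$$
For $\beta=2$ this threshold is $E^{-3/10}$. The coarser mesh $E^{-1/5}$ suffices for error $E^{-2/5}$ without adaptivity, but with adaptivity its minimax error is $E^{-4/15}$.

**Point-dose exploitation.** Suppose the algorithm explores uniformly with probability $t^{-\alpha}$, where $0<\alpha<1$, and otherwise plays a greedy dose. If that dose stays within $\delta$ of the target during the second half of the experiment, those rounds belong to $\mathcal D_{\rm greedy}$ with $E\asymp T^{1-\alpha}$. The greedy rounds estimate the level of the reward, and exploration only has to estimate its change over a distance $\delta$. For $\beta=2$, the error is of order $T^{-1/2}$ once $\delta\lesssim E^{1/5}T^{-1/2}$.

**Recommendations.**

- *Log the policies.* The weights evaluate past policies at the current context.
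- *Fix the grid or refine it.* For $\beta=2$, use mesh $E^{-1/5}$ with prespecified doses and mesh $E^{-3/10}$ with adaptive doses.
- *Keep the greedy rounds.* For targets close to the greedy dose, they improve the rate.

## 3 Conclusion

Normal inference in continuous action bandits needs neither a logging density nor a stable design. A quota of visits to each dose cell suffices, and we have identified how fine the cells must be.

Our guarantees are optimal up to constants over a class of designs. On a particular stable design, the doubly robust interval of Kim et al. can be shorter. The lower bound leaves room for gains when the algorithm itself is known or the reward is smooth in the context. We have not determined the rate under cell quotas for $\beta>3$, and we report no simulations.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

#### Part (a)

**Initial plan.** Let $\rho_j$ be any probability measure on $I_j$, and put $v_j=(\int(x/h)^i\,d\rho_j)_{i=0,1,2}$. The matrix $\Omega=(2k)^{-1}\sum_jv_jv_j^\top$ is within $O(1/k)$ of the positive definite moment matrix of the uniform law on $[-1,1]$. For $k\ge k_0$, the numbers $u_j=(2k)^{-1}(1,0,0)\Omega^{-1}v_j$ therefore satisfy
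$$\sum_ju_j\int x^i\,d\rho_j=\mathbf 1\{i=0\}\quad(i=0,1,2),\qquad |u_j|\le C/k .$$
Taylor's theorem then gives
$$\Big|\sum_ju_j\int f\,d\rho_j-f(0)\Big|\le Ch^\beta\qquad(f\in\mathcal H).\tag{1}$$
The initial plan is the case in which $\rho_j$ is the point mass at $c_j$.

**The plan stays bounded.** Let $U=\max_i|u_i|$. In step 3, at most $Q/2+1$ indices satisfy $|i-i^*|<Q/4$, and each has $q_i\le1$. Since $Q\ge4$, the other indices have total mass at least $Q/4$. Thus $D\ge\Delta Q^2/16$.

Also $|e|\le U\theta\Delta/2$, so a revision multiplies $U$ by at most $1+8\theta/Q^2$. The outstanding total before the step was $Q+\theta\le5Q/4$. Summing over revisions and telescoping,
$$\sum\frac\theta{Q^2}\le\frac54\sum\Big(\frac1Q-\frac1{Q+\theta}\Big)\le\frac5{16}.$$
Hence $U$ grows by a factor of at most $\exp(5/2)$, and $U\le C/k$ throughout.

**Size of the weights.** On every path, $|w_t|\le C/(kE\Delta)=C/(Eh)$. The fractions $\theta$ sum to at most $2k$, so $\sum_t\int|w_t|\,d\nu_t\le C$. Since the weights vanish outside $[-h,h]$, the bounds on $M$, $\sigma^2$ and $\kappa$ follow.

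**Bias.** Let $\Lambda(f)$ be the sum of the terms $\int_{I_j}w_tf\,d\nu_t$ spent so far, plus $\sum_iq_iu_if(c_i)$. Initially, $|\Lambda(f)-f(0)|\le Ch^\beta$ by (1). For $\nu\in\mathcal D_{\rm cell}$, every $q_i$ ends at zero, so finally $\Lambda(f)=\sum_t\int w_tf\,d\nu_t$.

Processing one cell changes $\Lambda(f)$ by
$$\theta u_j\int\{f(x)-f(c_j)\}\,\nu_t(dx\mid I_j)-\frac eD\sum_iq_iz_i\{f(c_i)-f(c_{i^*})\},\tag{2}$$
where the second term is present only if there is a revision. Write $f(x)=f(0)+f'(0)x+g(x)$ and treat the three parts separately.

- The constant contributes zero.
- The linear part contributes zero when there is a revision, and $ef'(0)$ otherwise. The fractions $\theta$ of steps without revision sum to at most 5. The total is at most $C\Delta/k=C\Delta^2/h$.
- On $[-h,h]$, the function $g$ has Lipschitz constant at most $\ell=Lh^{(\beta\wedge2)-1}$. Each term of (2) is then at most $U\theta\Delta\ell/2$ in absolute value. The total is at most $C\Delta\ell$.

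For $1<\beta\le3$ and $h\le1$,
$$\Delta h^{(\beta\wedge2)-1}\le\Delta h^{(\beta-1)/2}\le\tfrac12(h^\beta+\Delta^2/h).$$
This proves the bound on $b$.

#### Part (b)

Put $h=\frac12E^{-1/(2\beta+1)}$. Take a Lipschitz kernel $K$ supported in $[-1,1]$, with integral one and vanishing first two moments, and write $K_h(x)=K(x/h)/h$. Let $\zeta_t\le T/E$ be a jointly measurable version of the derivative of Lebesgue measure with respect to $\nu_t$.

If $\delta>h$, take $w_t=K_h\zeta_t/T$. Its profile is $b=Ch^\beta$, $\sigma^2=M=C/(Eh)$ and $\kappa=Ch$, which proves the claim.

If $\delta\le h$, let $\rho_t=\nu_t(\cdot\mid[-\delta,\delta])$ and set
$$\phi_t(x)=K_h(x)-\int K_h(x-y)\,\rho_t(dy),\qquad w_t(x)=\frac1T\Big\{\frac{\mathbf 1\{|x|\le\delta\}}{\nu_t([-\delta,\delta])}+\phi_t(x)\zeta_t(x)\Big\}.$$
With $g(y)=f(y)-\int K(u)f(y+hu)\,du$, we have
$$T\int w_tf\,d\nu_t-f(0)=\int\{g(y)-g(0)\}\,\rho_t(dy).$$
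Taylor's theorem applied to $f'$ gives $|g'|\le Ch^{\beta-1}$ on $[-\delta,\delta]$. Moreover, $|\phi_t|\le C\delta/h^2$, and $\phi_t$ vanishes outside $[-2h,2h]$. A profile is therefore
$$b=C\delta h^{\beta-1},\quad \sigma^2=C\Big(\frac1T+\frac{\delta^2}{Eh^3}\Big),\quad M=C\Big(\frac1T+\frac\delta{Eh^2}\Big),\quad \kappa=C\delta .$$
Since $(Eh)^{-1/2}\asymp h^\beta$, we obtain $b+\sigma\le Cr_{\rm greedy}$. Also $M/\sigma\le C(T^{-1/2}+h^\beta)\le Ch$ and $M\kappa/\sigma^2\le C(\delta+h)\le Ch$. ∎

### A.2 Proof of Lemma 2

The functions $w_t^s$ and measures $\nu_t^s$ are $\mathcal F_{t-1}$-measurable, and $S_t$ is independent of $\mathcal F_{t-1}$. Hence
$$m_t=\mathbb E_S\int w_t^Sf_S\,d\nu_t^S,\qquad \mathbb E[\Gamma_t^2\mid\mathcal F_{t-1}]\le\mathbb E_S\int(w_t^S)^2\,d\nu_t^S .$$
Sum over $t$ and apply the profile at each context. This gives $|\bar V-V|\le b$ and $\Sigma_T\le\sigma^2$. The sum of martingale differences $\hat V-\bar V$ has second moment $\mathbb E\Sigma_T$, and Minkowski's inequality finishes the proof. ∎

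### A.3 Proof of Theorem 1

**Part (a).** Write $\omega=\omega(\mathcal D)$. The constant function $G=T^{-1/2}$ shows that $\omega>0$. Scaling $G$ shows that every finitely supported $\Pi$ satisfies
$$\mathbb E_\Pi G(0)\le\omega\max\{1,J(\Pi)^{1/2}\}.$$

For each prefix $(\nu_1,\dots,\nu_t)$ of a path in $\mathcal D$, give the set $\{w_t\in L^2(\nu_t):|w_t|\le\omega/2\}$ its weak topology. The product $\mathcal W$ of these sets is compact and convex. Define
$$\mathcal L(w,\Pi)=\mathbb E_\Pi\Big[G(0)-\sum_t\int w_tG\,d\nu_t+\frac1\omega\sum_t\int w_t^2\,d\nu_t\Big].$$
Since $w_t$ depends only on the prefix, $G$ may be replaced by $G_t$ in the middle term. The choice $w_t=\omega G_t/2$ then gives
$$\min_w\mathcal L(w,\Pi)\le\omega\big[\max\{1,J(\Pi)^{1/2}\}-J(\Pi)/4\big]\le\omega .$$

Fan's (1953) theorem permits exchanging minimum and supremum for a function that is convex and lower semicontinuous on a compact convex set in one argument, and concave on a convex set in the other. It applies to $\mathcal L$, which is affine in $\Pi$. Hence a single $w\in\mathcal W$ has $\mathcal L(w,\Pi)\le\omega$ for all $\Pi$.

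Taking point masses at $(\nu,\pm f)$ shows that this rule has $b\le\omega$ and $\sigma\le\omega$. There are countably many prefixes, so choosing a Borel version for each gives a measurable rule. Now apply Lemma 2.

**Part (b).** The greedy case follows from Lemmas 1(b) and 2. For cells, put $h_*=\max\{E^{-1/(2\beta+1)},\Delta^{2/(\beta+1)}\}$, so that $h_*\ge\Delta$. Take $k=\max\{k_0,\lceil h_*/\Delta\rceil\}$. Then $h\asymp h_*$, and Lemmas 1(a) and 2 apply if $h\le1$. Otherwise $r_{\rm cell}\ge c$, and the zero estimator suffices.

**Part (c).** Use step 1 only. Let $\rho_j$ be the mixture of the measures $\nu_t(\cdot\mid I_j)$ with coefficients $\theta$. In both cases $\rho_j$ is nonrandom at each context, so the plan in (1) for these measures yields predictable weights. They have $b=Ch^\beta$ and $\sigma^2=C/(Eh)$, and the proof of Lemma 2 applies. Choose $h\asymp\max\{E^{-1/(2\beta+1)},\Delta\}$ as in part (b). ∎

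### A.4 Proof of Lemma 3

We have $0\le\lambda_t\le1$, $|a_t|\le M\lambda_t$ and $|\Gamma_t|\le M$. By induction, $|B_t|\le M$.

The $t$-th summand of $\hat\Sigma_T$ is thus bounded by $2M|w_t^{S_t}(X_t)|$. So $\hat\Sigma_T$ differs from the sum of its conditional means by a martingale of $L^2$ norm at most $2M\sigma$. That sum equals $\Sigma_T+\sum_tm_t^2-\Psi$, where
$$\Psi=\mathbb E_S\sum_tB_{t-1}(S)\int|w_t^S|f_S\,d\nu_t^S .$$

Replacing $f_S(x)$ by $f_S(0)$ changes $\Psi$ by at most $LM\kappa$. The recursion telescopes to
$$M\sum_t\lambda_tB_{t-1}=\sum_t\Gamma_ta_t-MB_T .$$
Therefore
$$\Big|\Psi-\sum_t\Gamma_t\,\mathbb E_S[a_t(S)f_S(0)]\Big|\le LM\kappa+M^2 .$$
Since $\sum_t|\mathbb E_S[a_t(S)f_S(0)]-m_t|\le L\kappa$, the sum in this display is within $LM\kappa$ of $\sum_t\Gamma_tm_t$. Finally, $\sum_t(\Gamma_t-m_t)m_t$ is a martingale of $L^2$ norm at most $M\sigma$. Adding the errors proves the lemma. ∎

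### A.5 Proof of Theorem 2

**Part (a).** Put $\xi_t=(\Gamma_t-m_t)/\sigma$, $v_t=\mathbb E[\xi_t^2\mid\mathcal F_{t-1}]$ and $\eta=2M/\sigma$. Then $|\xi_t|\le\eta$ and $\sum_tv_t\le1$. For real $u$, Taylor expansion gives
$$\big|\mathbb E[e^{iu\xi_t}\mid\mathcal F_{t-1}]-e^{-u^2v_t/2}\big|\le(|u|^3\eta+u^4\eta^2)v_t .$$
Let
$$\Phi_t=\exp\Big\{iu\sum_{r\le t}\xi_r-\frac{u^2}2\Big(1-\sum_{r\le t}v_r\Big)\Big\}.$$
Because $|\Phi_{t-1}|e^{u^2v_t/2}\le1$, the same bound holds for $|\mathbb E[\Phi_t-\Phi_{t-1}\mid\mathcal F_{t-1}]|$. Summing over $t$,
$$|\mathbb E\Phi_T-e^{-u^2/2}|\le|u|^3\eta+u^4\eta^2\to0.\tag{3}$$

Now $\mathbb E\Phi_T$ is the characteristic function of $\sum_t\xi_t+(1-\Sigma_T/\sigma^2)^{1/2}Z$. This variable differs from $(\tilde V-\bar V)/\sigma$ by at most $|Z|\,|\hat\Sigma_T-\Sigma_T|^{1/2}/\sigma$, which is $o_p(1)$ by Lemma 3 and (EST1)–(EST2).

**Part (b).** The first interval is valid by (a). Given the log, the added noise is symmetric, so
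$$\mathbb P(|\hat V-\bar V|>x)\le2\,\mathbb P(|\tilde V-\bar V|>x).$$
Taking $x=z_{1-\gamma/4}\sigma$ gives the second.

**Part (c).** Along any subsequence with $c_T\to c_0>0$, bounded convergence in (3) gives $\sum_t\xi_t\rightsquigarrow\mathcal N(0,c_0)$. Lemma 3 gives $\hat\Sigma_T/\sigma^2\to_pc_0$, and Slutsky's lemma applies.

For the final assertion, the cell weights have $M/\sigma\le C(Eh)^{-1/2}\to0$ and $M\kappa/\sigma^2\le Ch\to0$. Lemma 1(b) covers the greedy weights. ∎

### A.6 Proof of Theorem 3

#### Part (a)

Fix $\Pi$ with $J(\Pi)\le1$ and $\vartheta=\mathbb E_\Pi G(0)>0$. We construct two priors on pairs consisting of an algorithm and a reward law.

**The priors.** Partition the contexts into $N$ blocks of equal probability. Independently for each block $i$, draw $(\nu^i,G^i)\sim\Pi$. For each $t$, also draw a replacement path $\nu^{i,t}$ from the conditional law of $\nu$ given the prefix $(\nu_1^i,\dots,\nu_t^i)$. Given that prefix, the replacement is independent of $(\nu^i,G^i)$.

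The algorithm follows $\nu^i$ on block $i$ through the first round $t$ in which that block is observed, and follows $\nu^{i,t}$ afterwards. Any leftover probability is placed at an endpoint of $\mathcal A$. Every logged path is $\nu^i$ or some $\nu^{i,t}$, so (ALG) holds.

Rewards take the values $\pm1$. Under the two priors, their means are $G^i(x)/3$ and $-G^i(x)/3$ in the window, and zero outside it. Thus $V=\pm\vartheta/3$ up to an error of $L^2$ norm at most $N^{-1/2}$.

**Distance between the logs.** With probability at least $1-T^2/N$, the observed contexts fall in distinct blocks. Condition on such contexts. Different blocks then contribute independently to the log, and unobserved blocks have the same law under both priors.

The block observed in round $t$ contributes $(\nu^{i,t},X_t,R_t)$. The first two entries have the same law under both priors. Given them, $G^i$ has its conditional law given the prefix of length $t$. So $R_t$ has mean $\pm G_t(X_t)/3$ in the window.

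The Hellinger affinity between laws on $\{-1,1\}$ with means $y$ and $-y$ is $\sqrt{1-y^2}\ge1-y^2$. The affinity of the two conditional laws of the log is therefore at least
$$\prod_t\Big(1-\tfrac19\,\mathbb E_\Pi\int G_t^2\,d\nu_t\Big)\ge\tfrac89 .$$
The unconditional total variation distance is at most $\{1-(8/9)^2\}^{1/2}+T^2/N$. This is below $1/2$ for large $N$.

**Conclusion.** For any $v$, the average of $(v-\vartheta/3)^2$ and $(v+\vartheta/3)^2$ is at least $\vartheta^2/9$. Integrating over the common part of the two laws shows that the Bayes risk for the target $\pm\vartheta/3$ is at least $\vartheta^2/18$. Letting $N\to\infty$ gives root mean squared error at least $\vartheta/\sqrt{18}\ge\vartheta/5$.

Now take an interval with coverage $0.9$. Under the first prior, it comes within $o(1)$ of both $\vartheta/3$ and $-\vartheta/3$ with probability at least $1-0.2-0.5-o(1)$. Its worst-case expected length is thus at least $0.3\cdot2\vartheta/3=\vartheta/5$. Take the supremum over $\Pi$.

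#### Part (b)

Fix a smooth $\psi$ supported in $[-1,1]$ with $0\le\psi\le1=\psi(0)$. For small $c$ and every $h\le1$, the function $ch^\beta\psi(x/h)$ belongs to $\frac12\mathcal H$.

**Terms arising from one path.** Let $h=E^{-1/(2\beta+1)}$. The path $\nu_t(dx)=(E/T)\,dx$ lies in $\mathcal D_{\rm cell}$. With $G=ch^\beta\psi(\cdot/h)$ we have $J\le2c^2\le1$. Hence $\omega(\mathcal D_{\rm cell})\ge ch^\beta$.

For $\mathcal D_{\rm greedy}$, add to each $\nu_t$ an atom of mass $1/2$ at $y=\min\{\delta,h\}$. Take $G(x)=ch^\beta\chi((x-y)/h)$, where $\chi$ is smooth, compactly supported and equal to $-u$ for $u\in[-1,0]$. Then $G(y)=0$ and $G(0)=cyh^{\beta-1}$, while $G\in\mathcal H$ and $J\le1$ for small $c$. Together with the choice $G\equiv T^{-1/2}$, this gives $\omega(\mathcal D_{\rm greedy})\ge cr_{\rm greedy}$.

**The term arising from adaptivity.** It remains to prove $\omega(\mathcal D_{\rm cell})\ge c\Delta^{2\beta/(\beta+1)}$. We may assume $E\Delta\ge1$, since otherwise the first term of $r_{\rm cell}$ dominates. Put
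$$k=\lceil\Delta^{-(\beta-1)/(\beta+1)}\rceil,\qquad h=k\Delta,\qquad \epsilon=ch^\beta,\qquad g_0=\epsilon\psi(\cdot/h).$$
Then $h\le1$ and $\Delta^2\le h^{\beta+1}\le16\Delta^2$.

We construct a random path that plays one dose from each cell for $\lceil E\Delta\rceil$ consecutive rounds. This takes at most $4E\le T$ rounds, after which the last dose is repeated. Alongside the path we construct a martingale of functions that starts at $g_0$, has affine increments, and always vanishes at the dose being played.

First play the midpoints of the cells outside $[-h,h]$, where $g_0$ vanishes. Then suppose the unplayed cells form an interval $[l,l+m\Delta]$ and the current function is $g$. Initially $m=2k$ and $g=g_0$. Put
$$x_-=l+\tfrac\Delta4,\qquad x_+=l+m\Delta-\tfrac\Delta4,\qquad y_\pm=g(x_\pm),\qquad Y_m=|y_-|+|y_+| .$$
If $Y_m=0$, play $x_-$ and keep $g$. Otherwise choose between two moves:

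- With probability $|y_+|/Y_m$, play $x_-$. Add an affine function to $g$ so that its values at $(x_-,x_+)$ become $(0,\,Y_m\operatorname{sgn}y_+)$.
- With probability $|y_-|/Y_m$, play $x_+$. Add an affine function so that these values become $(Y_m\operatorname{sgn}y_-,\,0)$.

The affine increment has mean zero at two distinct points, and hence everywhere. The dose reveals which move was made. Continue until every cell has been played, and let $G$ be the final function. Then $G_t$ is the function current in round $t$, so
$$J=0,\qquad \mathbb E\,G(0)=\epsilon .$$

**The final function is in $\mathcal H$.** Every current function has second derivative $g_0''$, which is bounded by $C\epsilon/h^2$. Suppose $m\ge2$ and $x_-$ was played; the other case is symmetric. The next two candidate doses are $x_-+\Delta$ and $x_+$. Since $x_+-x_-=(m-\frac12)\Delta$, linear interpolation of the updated $g$ gives
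$$|g(x_-+\Delta)|\le\frac{Y_m}{m-\frac12}+Cm\Delta^2\frac\epsilon{h^2},\qquad |g(x_+)|=Y_m .$$
Using $m\Delta\le2h$, we obtain
$$(m-\tfrac12)Y_{m-1}\le(m+\tfrac12)Y_m+C\epsilon .$$
As $Y_{2k}\le2\epsilon$, summation gives $Y_1\le Ck\epsilon$.

The affine function $G-g_0$ is therefore bounded by $Ck\epsilon$ at two points a distance $\Delta/2$ apart. Its slope and its supremum on $[-1,1]$ are at most
$$Ck\epsilon/\Delta=Cc\,h^{\beta+1}/\Delta^2\le16Cc,$$
where $C$ does not depend on $c$. For small $c$, both $g_0$ and $G-g_0$ lie in $\frac12\mathcal H$, so $G\in\mathcal H$. Hence $\omega(\mathcal D_{\rm cell})\ge\epsilon\ge c\Delta^{2\beta/(\beta+1)}$. ∎
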